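# Optimal Learning in Subquadratic Memory by Stochastic Krylov Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

The early progress of a gradient method depends on the spectrum of the inputs and on how the eigenfeatures correlate with the response. We determine how much progress any one-pass method can make if it cannot store a $d\times d$ matrix. For noisy least squares with Gaussian inputs and $td$ examples, we find the exact limit of the best risk achievable with $o(d^2)$ bits. The result covers every spectrum of bounded condition number, every correlation profile and any fixed number of warm starts. A single algorithm approaches this limit on all such problems. It has no step sizes and stores a bounded number of vectors. For spiked covariances, the optimal risk follows a homotopy of ridge problems whose penalty solves an explicit differential equation. The optimality of first-order feature learning extends to noisy generalized linear models, Gaussian mixtures and teacher networks with unknown covariance.

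## 1 Introduction

A large model is usually trained for far too short a time to reach the asymptotic regime of its optimizer. Daneshmand, Hassani and Hofmann [1] argued that progress in this transient phase is governed by the correlations between eigenfeatures and response. They showed that dual methods can exploit those correlations if they start from a more strongly regularized solution. Other gains come from momentum [2, 3], interleaved step sizes [4] and memory-limited preconditioning [5], and the exact high-dimensional trajectory of stochastic gradient descent (SGD) is known [6]. These results leave a basic question open. Given the spectrum and the correlations, what is the best learning curve that any method can have without second-order storage?

Sharp answers are known when the form of the algorithm is prescribed. Krylov methods are optimal among methods that use matrix-vector products [7, 8, 9]. For isotropic data, the best first-order method [10] and the best online perceptron rule [11] have been identified. Less is known if only memory is restricted. Building on Raz [12], Sharan, Sidford and Valiant [13] proved that isotropic regression to high accuracy $\epsilon$ takes $\Omega(d\log\log(1/\epsilon))$ examples in subquadratic memory, and they asked about ill-conditioned inputs. The isotropic bound was recently raised to $\Omega(d\log(1/\epsilon))$ [14]. There are also lower bounds for planted structures [15, 16] and a memory-dependent bound in [5]. To our knowledge, none of this work gives the optimal risk itself for a general unknown covariance.

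We prove that, on every problem in a large Gaussian family, one fixed first-order method does as well as every learner with $o(d^2)$ bits, up to an arbitrarily small error. This holds even if the competing learner is tuned to the problem and has unlimited computation. The main difficulty is that the covariance has order $d^2$ unknown parameters, and the learner may store any function of them. We control the Fisher information of its state in each direction separately. The ingredients taken from earlier work are the van Trees inequality [17], the description of a message's Fisher information by barycenters [18], the use of rotation invariance to compare with Krylov methods [8], and round-by-round bounds on information growth [19].

## 2 Least Squares Regression

### 2.1 Streaming Formulation

Examples are independent, with $x\sim N(0,\Sigma)$ in $\mathbb R^d$ and $y=\beta^\top x+\sigma\varepsilon$, where $\varepsilon$ is an independent standard normal. The eigenvalues of $\Sigma$ lie in $[1/L,L]$. The learner may be given $m_0\ge0$ warm starts, the columns of a matrix $U_0$. We keep $L$, $m_0$ and $\sigma>0$ fixed as $d\to\infty$.

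A *$B$-bit learner* reads $N$ examples once. After each example it updates a state in $\{0,1\}^B$ by an arbitrary measurable rule. It then predicts the response at a fresh input $x$ by an arbitrary function $\hat y$ of $x$ and the state. All rules may use the step number, $U_0$ and a random seed for free. The risk is $\mathbb E(y-\hat y)^2$.

A lower bound for an individual problem must exclude learners with the answer built in. We hide only the coordinate system. The learner may be designed for $(\Sigma,\beta,U_0)$, but it is run on $(O\Sigma O^\top,O\beta,OU_0)$ for a uniformly random orthogonal matrix $O$. This changes nothing for methods that commute with rotations, such as SGD with momentum, averaging, restarts or a ridge schedule.

Let $(\lambda_i,e_i)$ be the eigenpairs of $\Sigma$ and put $V_0=\Sigma^{1/2}[\beta,U_0]$. We assume $N/d\to t\in(0,\infty)$ and the weak convergence
$$\frac1d\sum_i\delta_{\lambda_i}\to\nu,\qquad \sum_i V_0^\top e_ie_i^\top V_0\,\delta_{\lambda_i}\to\rho_0 .$$
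Without warm starts, the weights in the second sum are $\mathbb E[yZ_i]^2/\mathbb E[Z_i^2]$, where $Z_i=e_i^\top x$. These are the squared response correlations of [1].

For a matrix-valued measure $\rho$, write
$$\mathsf C(\rho)=\int d\rho+\sigma^2\operatorname{diag}(1,0,\dots,0).$$
We assume $\mathsf C(\rho_0)\succ0$, which is automatic when $m_0=0$.

### 2.2 Stochastic Krylov Analysis

Read $T$ batches of $n=\lceil N/T\rceil$ examples. In batch $l$, extend the stored list of vectors by
$$U_l=\Big[\,U_{l-1},\ \ \frac1n\sum_{i\in\text{batch }l}x_i\,\big(y_i,\ x_i^\top U_{l-1}\big)\Big].\tag{1}$$
Finally, regress $y$ on $U_T^\top x$ using $\lceil\sqrt d\rceil$ further examples. We call this method *stochastic Krylov iteration*. The sums can be accumulated one example at a time, so it stores fewer than $2^T(m_0+1)$ vectors.

Its behavior is described by the recursion
$$\rho_{l+1}(d\lambda)=\begin{pmatrix}1&\lambda\\ \lambda&\lambda^2\end{pmatrix}\otimes\rho_l(d\lambda)+\frac Tt\begin{pmatrix}0&0\\0&\lambda^2\end{pmatrix}\otimes\mathsf C(\rho_l)\,\nu(d\lambda),
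\qquad \mathcal R_T=\frac1{[\mathsf C(\rho_T)^{-1}]_{11}}.\tag{2}$$

**Lemma 1.** The covariance of $(y,U_T^\top x)$ for a fresh example converges in probability to $\mathsf C(\rho_T)\succ0$. The risk of the method converges in probability to $\mathcal R_T$. Both statements hold with $O(\log d)$ bits per stored number.

*Proof.* Put $V_l=\Sigma^{1/2}[\beta,U_l]$. We show by induction that $V_l^\top f(\Sigma)V_l\to\int f\,d\rho_l$ for continuous $f$.

In batch $l+1$, let $z_i=\Sigma^{-1/2}x_i$ and $\xi_i=(y_i,U_l^\top x_i)$. Then
$$V_{l+1}=[V_l,\ \Sigma(V_l+\Xi)],\qquad \Xi=\frac1n\sum_i z_i\xi_i^\top-V_l .$$
The component of $\Xi$ in the span of $V_l$ vanishes by the law of large numbers. The components of the $z_i$ orthogonal to this span are independent of the $\xi_i$. Hence $\Xi=n^{-1/2}G\,\mathsf C(\rho_l)^{1/2}+o(1)$ in probability, where $G$ is a standard Gaussian matrix independent of $V_l$. It follows that
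$$V_l^\top f(\Sigma)\Xi\to0,\qquad \Xi^\top f(\Sigma)\Xi\to\frac Tt\,\mathsf C(\rho_l)\int f\,d\nu,$$
which gives (2).

If $(a,a')$ is a null vector of $\mathsf C(\rho_{l+1})$, the second term of (2) forces $a'=0$, and then $a=0$. So the limiting covariance is nonsingular. The final regression has bounded dimension and is therefore consistent, with residual variance $\mathcal R_T$.

Rounding stored entries to multiples of $d^{-3}$ changes each vector by $o(1)$ per batch. With probability tending to one, a batch amplifies earlier errors by a bounded factor and no entry exceeds $d$. The limits are therefore unchanged. ∎

Our first main result says that no amount of subquadratic memory improves on this method.

**Theorem 2.** The limit $\mathcal R^*(t)=\lim_{T\to\infty}\mathcal R_T$ exists, and $0\le\mathcal R_T-\mathcal R^*(t)=O(1/T)$. Every learner with $(t+o(1))d$ examples and $o(d^2)$ bits satisfies
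$$\liminf_{d\to\infty}\mathbb E(y-\hat y)^2\ge\mathcal R^*(t).$$
For every $\epsilon>0$, stochastic Krylov iteration attains limiting risk at most $\mathcal R^*(t)+\epsilon$ with $O(d\log d)$ bits.

*Proof.* We apply Theorem 6 below, whose proof does not use Sections 2 and 3. Normalize $y$ to unit variance and take $h=y$. Given $h$, the input is Gaussian with mean linear in $h$ and covariance $(\Sigma^{-1}+\beta\beta^\top/\sigma^2)^{-1}$. Thus model (5) holds, and iteration (6) produces the same spans as (1).

By Theorem 6 and Lemma 1, every $o(d^2)$-bit learner has asymptotic expected risk at least $\mathcal R_T-C/T$, with $C$ independent of $T$.

One such learner is the rounded method with $T'$ batches. Project its output onto a fixed large ball, so that its risk also converges in expectation. Then $\mathcal R_{T'}\ge\mathcal R_T-C/T$ for all $T$ and $T'$. Hence $\mathcal R_T$ is within $C/T$ of $\inf_{T'}\mathcal R_{T'}$, and all claims follow. ∎

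### 2.3 Analysis of Correlation and Initialization

Theorem 2 makes the hypothesis of [1] exact: the spectrum, the response correlations and the noise level determine the optimal transient. It also identifies the worst case under their regularity condition. A problem has $\tau$-bounded response correlation if $\mathbb E[yZ_i]^2/\mathbb E[Z_i^2]\le\tau\lambda_i$ for all $i$.

**Corollary 3.** Fix $\nu$ and $\sigma$, and let $m_0=0$. Over problems with $(\tau/d)$-bounded response correlation, the asymptotic minimax risk of $o(d^2)$-bit learners is $\mathcal R^*(t)$ computed from $\rho_0(d\lambda)=\tau\lambda\,\nu(d\lambda)$.

*Proof.* Every limiting correlation measure in this class is at most $\tau\lambda\,\nu(d\lambda)$, and equality is attained. Recursion (2) preserves the semidefinite order, and $1/[\mathsf C^{-1}]_{11}=\min\{a^\top\mathsf Ca:a_1=1\}$ is monotone in $\mathsf C$. The same algorithm serves the whole class. ∎

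The value of a warm start is computed in the same way. For example, suppose the population ridge solution $(\Sigma+\zeta I)^{-1}\Sigma\beta$ is supplied for free. This replaces the scalar measure $\rho_0$ by $aa^\top\rho_0$, where $a(\lambda)=(1,\lambda/(\lambda+\zeta))^\top$. Theorem 2 then gives the best possible use of that initialization.

## 3 The Optimal Homotopy

The recursion closes in finite dimension when the covariance is spiked. Let $\Sigma=\operatorname{diag}(J,I_{d-k})$ and $\beta=(c,0)$, where $J\succ0$ and $c\in\mathbb R^k$ are fixed, and let $m_0=0$. Put
$$b=\frac{Jc}{\sqrt{c^\top Jc+\sigma^2}},\qquad J'=J-bb^\top\succ0,\qquad D=I-J'.$$

**Theorem 4.** Let $\Gamma(0)=0$ and
$$\dot\Gamma=bb^\top+D\,\Gamma(I+J'\Gamma)^{-1}D.\tag{3}$$
Then
$$\mathcal R^*(t)-\sigma^2=c^\top\big(J^{-1}+\Gamma(t)\big)^{-1}c=\min_a\Big\{(a-c)^\top J(a-c)+a^\top\Gamma(t)^{-1}a\Big\}.\tag{4}$$
If $\Gamma(t)$ is singular, the minimum is taken over its range.

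*Proof.* We work with the limits from Lemma 1. Let $A$ be the first $k$ rows of $U_l$, let $G$ be the Gram matrix of the remaining block, and set $\Gamma=AG^{-1}A^\top$. The features $U_l^\top x$ observe the first $k$ coordinates of $x$ with precision $\Gamma$. Their excess risk is therefore $c^\top(J^{-1}+\Gamma)^{-1}c$.

Subtract $[0,U_l]$ from the new columns in (1), which preserves the span. Their first $k$ rows become $F=[Jc,(J-I)A]$. Their remaining block is orthogonal to the old one and has Gram matrix $(T/t)\mathsf C$, where
$$\mathsf C=\begin{pmatrix}c^\top Jc+\sigma^2&c^\top JA\\A^\top Jc&A^\top JA+G\end{pmatrix}.$$
Thus $\Gamma$ increases by $(t/T)F\mathsf C^{-1}F^\top$. Block inversion gives
$$F\mathsf C^{-1}F^\top=bb^\top+DA(A^\top J'A+G)^{-1}A^\top D=bb^\top+D\Gamma(I+J'\Gamma)^{-1}D.$$
This is Euler's scheme for (3), whose right side is bounded and Lipschitz on the semidefinite cone. Let $T\to\infty$. The last equality in (4) follows by minimizing the quadratic. ∎

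The optimal risk is thus the value of a ridge problem whose penalty is relaxed continuously. In contrast with the scalar continuation of [1], the penalty is a matrix, and (3) gives the fastest rate at which it can be relaxed.

For isotropic inputs, the excess risk $e$ solves $\dot e=-e^2/(e+\sigma^2)$. Reducing it from $e_0$ to $e$ therefore takes asymptotically
$$\Big(\ln\frac{e_0}{e}+\frac{\sigma^2}{e}-\frac{\sigma^2}{e_0}\Big)\,d$$
examples. Ordinary least squares, which uses quadratic storage, has excess risk $\sigma^2/(t-1)$ for $t>1$. For small $\sigma$ the gap is arbitrarily large.

Equation (3) also transfers lower bounds for conjugate gradients to arbitrary learners.

**Corollary 5.** Suppose $J\preceq I$. Let $e_r$ be the excess risk after $r$ steps of conjugate gradients on the population objective, started at zero. For every $\sigma>0$,
$$\mathcal R^*(t)-\sigma^2\ge\tfrac12\,e_{\lceil6t\rceil}.$$

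*Proof.* Here $\|D\|\le1$ and $\|b\|\le1$. Iterating the integral form of $\dot\Gamma\preceq bb^\top+D\Gamma D$ gives
$$\Gamma(t)\preceq\sum_{j\ge1}\frac{t^j}{j!}D^{j-1}bb^\top D^{j-1}.$$
Let $r=\lceil6t\rceil$, let $a_r$ be the $r$-th iterate, and put $p=J(c-a_r)$. This residual is orthogonal to $\operatorname{span}(b,\dots,J^{r-1}b)$, which contains $D^{j-1}b$ for $j\le r$. Also $p^\top c=p^\top J^{-1}p=e_r\ge\|p\|^2$. Since $t^j/j!\le2^{-j}$ for $j>r$, we have $p^\top\Gamma p\le e_r/2$. Therefore
$$c^\top(J^{-1}+\Gamma)^{-1}c\ge2p^\top c-p^\top(J^{-1}+\Gamma)p\ge e_r/2.\qquad∎$$

The Chebyshev bound for conjugate gradients is sharp [20]. So the dependence on conditioning anticipated in [13] does occur at every fixed condition number and arbitrarily small noise. The conjecture stated there concerns exact labels and condition numbers growing with $d$, which we do not treat.

## 4 Generalized Linear Models and Neural Networks

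The comparison behind Theorem 2 does not need linear responses. Fix a law $\mathcal P$ for $(h,y)\in\mathbb R^k\times\mathbb R^p$ with all moments finite. The learner observes $y$ and
$$x=Mh+\Omega^{1/2}g,\qquad \|M\|\le L,\qquad I/L\preceq\Omega\preceq LI,\tag{5}$$
where $g\sim N(0,I_d)$ is independent of $(h,y)$. It does not observe $h$. As before, it faces the randomly rotated problem $\Theta=(OM,O\Omega O^\top,OU_0)$.

Gaussian mixtures with a common covariance have this form. So do Gaussian inputs whose response depends on $k$ linear projections perturbed by independent Gaussian noise: take $h$ to be the noisy projections. This includes probit regression, any link applied to a noisy linear score, and teacher networks of any depth with $k$ noisy first-layer units.

We now keep the columns of $U_l$ orthonormal by Gram–Schmidt and use
$$U_l=\operatorname{orth}\Big[\,U_{l-1},\ \sum_{i\in\text{batch }l}x_i\,\phi_l(y_i,U_{l-1}^\top x_i)^\top\Big].\tag{6}$$
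The feature vector $\phi_l(y,z)$ consists of $z$ and the cell indicators of a finite partition of $(y,z)$-space. The cell sums iterate the idea of sliced inverse regression [21]. The number of stored vectors is bounded independently of $d$.

**Theorem 6.** Fix $\mathcal P$, $L$, $m_0$ and $t$. There is a constant $C$, and for every $T$ there are partitions independent of $d$, $M$, $\Omega$ and $U_0$, with the following property. For every sequence of problems (5) and learners with $N/d\to t$ and $B=o(d^2)$,
$$\mathbb E\,\ell(y,\hat y)\ \ge\ \mathbb E\,\inf_\psi\mathbb E\big[\ell\big(y,\psi(U_T^\top x)\big)\,\big|\,\Theta,U_T\big]-\epsilon_T-o(1).$$
Here $\epsilon_T=C/\sqrt T$ for any loss $\ell$ with values in $[0,1]$, and $\epsilon_T=C/T$ for the squared loss. If $h=y$, the cell indicators in (6) may be replaced by $y$.

In network terms, (6) trains a first layer of bounded width, after which only a problem of bounded dimension remains. The best predictor on that layer matches every learner with subquadratic memory, whatever its architecture or optimizer.

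The theorem has several limits. It concerns one pass over $O(d)$ examples, with bounded conditioning and nondegenerate Gaussian noise. The number of vectors is exponential in $T$ for (1) and much larger for (6), so these algorithms are benchmarks rather than practical proposals. We analyze finite precision only for (1).

## Appendix

We prove Theorem 6 by running (6) and the competing learner on the same stream. Given everything that (6) has seen, the problem is still uniformly rotated outside the span of $U_l$. We show that the learner's states have little Fisher information about this rotation in any single direction.

Throughout, $C$ denotes constants depending only on $\mathcal P$, $L$ and $t$. They do not depend on $T$ or on the number of stored vectors. Terms $o(1)$ refer to $d\to\infty$ with $T$ fixed. We have $n\le Cd/T$ for large $d$, and we rescale the inputs so that $3I\preceq\Omega\preceq CI$.

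### A.1 Auxiliary Lemmas

**Lemma 7.** If $W$ is standard Gaussian in a Euclidean space and $s(W)$ takes at most $2^B$ values, then $\mathbb E\|\mathbb E[W\mid s]\|^2\le2B$.

*Proof.* Let an event have probability $q$ and barycenter $\mu$. Jensen's inequality for $e^{\langle\mu,W\rangle}$ gives $e^{\|\mu\|^2}\le e^{\|\mu\|^2/2}/q$. Hence $\|\mu\|^2\le2\ln(1/q)$. Average over the values of $s$. ∎

Let $\mathcal V$ be a subspace of dimension $d'$. Let $R$ be uniform on the group $O(\mathcal V)$ of orthogonal maps that fix $\mathcal V^\perp$ pointwise. Suppose an observation $\mathcal I$ has a likelihood that is positive and continuously differentiable in $R$. Its *score* is the antisymmetric operator $S$ on $\mathcal V$ defined by
$$a^\top Sa'=\frac{d}{d\epsilon}\Big|_{0}\log p\big(\mathcal I\mid e^{\epsilon(aa'^\top-a'a^\top)}R\big).$$
Scores of successive observations add, and each is centered given $R$ and the earlier observations. In the next two lemmas, $v=Rv_0$ for a fixed unit vector $v_0\in\mathcal V$.

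**Lemma 8.** If $K$ is a symmetric operator on $\mathcal V$ determined by $\mathcal I$, then
$$(d'-1)\,\mathbb E[v\mid\mathcal I]=\mathbb E[Sv\mid\mathcal I],\qquad d'\,\mathbb E[v^\top Kv\mid\mathcal I]=\operatorname{tr}K+\mathbb E[v^\top KSv\mid\mathcal I].$$

*Proof.* In an orthonormal basis of $\mathcal V$, let $\partial_{ij}$ be differentiation along $e_ie_j^\top-e_je_i^\top$. Then $\partial_{ij}v=v_je_i-v_ie_j$. Invariance of Haar measure gives $\mathbb E[\partial_{ij}f+fS_{ij}\mid\mathcal I]=0$.

Take $f=a_iv_j$ and sum over $i,j$. For constant $a$, the derivatives sum to $-(d'-1)a^\top v$. For $a=Kv$, differentiating $a$ adds $\operatorname{tr}K-v^\top Kv$. ∎

**Lemma 9.** Let $\mathcal I=R(u+z)$, where $u\in\mathcal V$ is fixed and $z\sim N(0,\Lambda)$ with $I\preceq\Lambda\preceq CI$ on $\mathcal V$. Then
$$\mathbb E\|Sv\|^2\le Cd\big(1+(u^\top v_0)^2\big)+C\|u\|^2 .$$

*Proof.* Differentiating the Gaussian density gives $R^\top SR=\Lambda^{-1}z(u+z)^\top-(u+z)z^\top\Lambda^{-1}$. Apply this to $v_0$ and use Cauchy–Schwarz with Gaussian fourth moments. ∎

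The bound remains true for rotations of a subspace of $\mathcal V$, since their score is a compression of $S$.

### A.2 Setup

From now on $M$ and $\Omega$ denote the rotated parameters.

**Partitions.** We choose the partition in batch $l$ so that, for every admissible $M,\Omega$ and every possible $U=U_{l-1}$,
$$\mathbb E\big\|\mathbb E[h\mid y,U^\top x]-\mathbb E[h\mid\text{cell}]\big\|^2\le1/T.\tag{7}$$
Once the earlier partitions are fixed, $U$ has a bounded number of columns. For each such number, the law of $(h,y,U^\top x)$ depends only on $(U^\top M,U^\top\Omega U)$. This parameter ranges over a compact set, and the law depends continuously on it in total variation.

The left side of (7) is a difference of two minimal mean squared errors. Each is continuous in the parameter, as one sees by truncating $h$. Along nested finite partitions that generate the Borel sets, the difference decreases to zero. Dini's theorem makes the convergence uniform, which gives (7).

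**Symmetry.** Let the learner first apply a uniformly random orthogonal matrix, drawn as part of its seed $\omega$, to all inputs and warm starts. This leaves its expected risk unchanged. Rotating the problem and all inputs, and compensating in the seed, now preserves the joint law and the learner's states. All conditional laws below are given by explicit Gaussian densities and Bayes' rule, so they transform covariantly under these rotations.

Let $s_l$ be the learner's state after batch $l$; it ignores any examples beyond the $N$-th. Let $\mathcal G_l$ record the warm starts and, for batches $1,\dots,l$, the labels, the projected inputs and the sums used in (6). Put $\mathcal V_l=\operatorname{span}(U_l)^\perp$, and let $P_l$ project onto $\mathcal V_l$. Write $\mathbb E_l=\mathbb E[\,\cdot\mid\Theta,\mathcal G_l]$.

The group $O(\mathcal V_l)$ fixes $\mathcal G_l$. Given $\mathcal G_l$, we may therefore write
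$$\Theta=R\,\Theta_l,$$
with $R$ uniform on $O(\mathcal V_l)$ and independent of $\Theta_l$. We always apply Lemma 8 conditionally on such a pair $(\mathcal G_l,\Theta_l)$.

**Decomposition of an example.** Let $Q_j$ project onto $\Omega^{1/2}\operatorname{span}(U_j)$, and define
$$A_j=P_j\Omega U_j(U_j^\top\Omega U_j)^{-1},\qquad M_j=P_jM-A_jU_j^\top M,\qquad \Omega_j=\Omega^{1/2}(I-Q_j)\Omega^{1/2}.$$
Then $\|A_j\|,\|M_j\|\le C$. The Schur complement $\Omega_j$ is supported on $\mathcal V_j$, where its spectrum lies in $[3,C]$. By Gaussian conditioning, an example drawn after batch $j$ satisfies
$$P_jx=M_jh+A_jU_j^\top x+g'+w'+w.\tag{8}$$
Here $w,w'$ are standard Gaussian on $\mathcal V_j$ and $g'\sim N(0,\Omega_j-2P_j)$. Given $(\Theta,\mathcal G_j)$, these vectors are independent of each other and of $(h,y,U_j^\top x)$.

### A.3 Analysis of One Batch

Fix a batch $l$ and put $j=l-1$. Let $X,H,W,Z$ have as columns its vectors $x$, $h$, $w$ and $g'+w'$. The columns of $Z$ have covariance $\Omega'=\Omega_j-P_j$.

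Each coordinate of $\phi_l$, evaluated on the batch, is a vector in $\mathbb R^n$. Let $\Pi$ project onto the orthogonal complement of these vectors. Since $U_j^\top X\Pi=0$, equation (8) gives
$$X\Pi=Y+W\Pi,\qquad Y=(M_jH+Z)\Pi.$$
The observed batch is determined by $\mathcal G_l$ and $X\Pi$.

The record $\mathcal G_l$ depends on $Z$ and $W$ only through $(Z+W)(I-\Pi)$. Hence, given $(\Theta,\mathcal G_l)$, the four objects $H$, $Z\Pi$, $W\Pi$ and $(\omega,s_1,\dots,s_j)$ are independent, and $Z\Pi$ and $W\Pi$ keep their Gaussian laws. Rotating $\Theta$ within $\mathcal V_l$ leaves the conditional law of $H$ unchanged, so it simply rotates the law of $Y$.

Let $\varphi_s(Y)$ be the probability over $W\Pi$ that $s_l=s$, with $Y,\mathcal G_l,\omega,s_j$ fixed. This is a Gaussian convolution of an indicator. It has bounded derivatives and is either identically zero or everywhere positive. Define
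$$\mu=\nabla\log\varphi_{s_l}(Y)=\mathbb E[W\Pi\mid\mathcal B,H,Z\Pi],\qquad \mathcal B=(\Theta,\mathcal G_l,\omega,s_1,\dots,s_l).\tag{9}$$
The first expression shows that $\mu$ is computable from $(Y,\mathcal G_l,\omega,s_j,s_l)$ without knowing $\Theta$. Also $\mu=\mu\Pi$. Lemma 7 and Jensen's inequality give
$$\mathbb E_l\|\mu\|_F^2\le2B,\qquad \mathbb E_l\|\mu^\top u\|^2\le n\,\mathbb E_l\|u\|^2.\tag{10}$$
The second bound holds whenever $u$ is a function of $(\Theta,\mathcal G_l,\omega,s_1,\dots,s_j,H,Z\Pi)$.

For a suitable $C$, all fixed conditional moments of $(\|Z\Pi\|^2-Cd)_+$ and $(\|\mu\|^2-Cd)_+$ are exponentially small in $d$. This follows from the Gaussian operator norm bound and, for $\mu$, from Jensen's inequality. In the expectations below we replace these squared norms by $Cd$, at a cost of $o(1)$.

The probability of $s_l=s$ given $(\Theta,\mathcal G_l,\omega,s_j)$ is the average of $\varphi_s(Y)$. Differentiating it shows that the score of $s_l$ on $\mathcal V_l$ is
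$$S_l=P_l\,\mathbb E[\mu Y^\top-Y\mu^\top\mid\mathcal B]\,P_l.\tag{11}$$

For $0\le r\le T$, we measure the accumulated information by
$$\delta_r=\frac1{d^2}\Big\|P_r\sum_{l\le r}\mathbb E_l[S_l^\top S_l]\,P_r\Big\|,\qquad \Delta_r=\mathbb E\,\delta_r .$$
By symmetry, $\delta_r$ is a function of $(\mathcal G_r,\Theta_r)$. Given $\Theta$, later records depend on the first $r$ batches only through $\mathcal G_r$, and the $S_l$ are martingale differences. So for $r'\ge r$, the score $S$ of $(\omega,s_1,\dots,s_r)$ on $\mathcal V_{r'}$ satisfies
$$\mathbb E_{r'}\|Sv\|^2\le d^2\delta_r\qquad\text{for all unit }v\in\mathcal V_{r'}.\tag{12}$$

The contribution of batch $l$ is controlled by
$$\gamma_l=d^{-1}\big\|P_l\,\mathbb E_l[\mu\mu^\top]\,P_l\big\|,\qquad \eta_l=d^{-2}\,\mathbb E_l\|\mu H^\top\|_F^2 .$$

**Lemma 10.** Uniformly over unit vectors $v\in\mathcal V_l$,
$$d^{-2}\,\mathbb E_l\|S_lv\|^2\le C(\gamma_l+\eta_l)+\frac CT\big\|(Q_l-Q_{l-1})\Omega^{1/2}v\big\|^2+o(1).$$

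*Proof.* Let $F=\mathbb E[\mu Z^\top\mid\mathcal B]=\mathbb E[W\Pi Z^\top\mid\mathcal B]$. Condition further on $H$ and $\tilde Z=(Z+W)\Pi$, after which $s_l$ carries no additional information. Gaussian conditioning on $\mathcal V_j$ gives
$$\mathbb E[W\Pi Z^\top\mid\mathcal B,H,\tilde Z]=\big(\Omega_j^{-1}\tilde Z\tilde Z^\top\Omega_j^{-1}-(\operatorname{tr}\Pi)\,\Omega_j^{-1}\big)\,\Omega'.$$
Thus $F$ is a symmetric matrix times $\Omega'$, so $F=\Omega'^{-1}F^\top\Omega'$. By (11),
$$\|S_lv\|\le C\,\mathbb E\big[\|\mu H^\top\|_F\mid\mathcal B\big]+\|F^\top v\|+\|F^\top\Omega'v\|.$$

For a bounded vector $u$, split $u=P_lu+(I-P_l)u$ and use (10):
$$\mathbb E_l\|F^\top u\|^2\le Cd\,\mathbb E_l\|\mu^\top u\|^2+o(1)\le Cd^2\gamma_l\|u\|^2+Cdn\|(I-P_l)u\|^2+o(1).$$
For $u=v$ the second term vanishes. For $u=\Omega'v$, every unit vector $a\in\operatorname{span}(U_l)$ satisfies
$$a^\top\Omega'v=a^\top\Omega_jv=(\Omega^{1/2}a)^\top(Q_l-Q_j)\Omega^{1/2}v.$$
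Hence $\|(I-P_l)\Omega'v\|\le C\|(Q_l-Q_j)\Omega^{1/2}v\|$. Combining these bounds proves the lemma. ∎

The next lemma says that a learner can keep information about a hidden direction only to the extent that it could already locate that direction.

**Lemma 11.** $\ \mathbb E\gamma_l\le\frac CT\big(\Delta_{l-1}+\frac1T\big)+o(1)$.

*Proof.* Condition on $(\mathcal G_l,\Theta_l)$ and consider the observation $\mathcal I=(\omega,s_1,\dots,s_j,H,Y,s_l)$. The law of $H$ does not depend on $R$. Neither does the law of $s_l$ given the other entries. So the score $S$ is the score of the earlier states plus that of $Y$ given $H$. In particular, $S$ does not depend on $W\Pi$.

Apply Lemma 9 to the columns of $Y$ in an orthonormal basis of the range of $\Pi$, and use (12). For any unit $v=Rv_0\in\mathcal V_l$ this gives
$$\mathbb E\|Sv\|^2\le Cd^2\delta_j+Cd\big(n+\mathbb E\|H\|_F^2\big).\tag{13}$$

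By symmetry we can choose $v_0$ so that $\chi:=\mathbb E\|\mu^\top v\|^2$ equals $d\gamma_l$. The matrix $K=P_l\mu\mu^\top P_l$ is determined by $\mathcal I$. Lemma 8 and (10) yield
$$d'\chi\le2B+\mathbb E\langle\mu^\top v,\mu^\top Sv\rangle\le2B+\big(\chi\,n\,\mathbb E\|Sv\|^2\big)^{1/2},$$
where $d'=\dim\mathcal V_l=d-O(1)$. Therefore
$$\gamma_l\le\frac{CB}{d^2}+\frac CT\cdot\frac{\mathbb E\|Sv\|^2}{d^2}.$$
Insert (13) and remove the conditioning, using $\mathbb E\|H\|_F^2\le Cn$ and $B=o(d^2)$. ∎

### A.4 Analysis of the Latent Variable

We next show that the part of a new input outside $\operatorname{span}(U_j)$ tells the learner little about its latent variable. Draw $n$ examples after batch $j$, where $0\le j\le T$, and single out one of them, $(h,y,x,w)$. Define:

- $\mathcal C=(\mathcal G_j,\Theta_j,U_j^\top x)$, optionally together with $y$.
- $\mathcal O$, consisting of $\omega,s_1,\dots,s_j$, $P_jx$, $w$, and the tuples $(h_i,y_i,x_i,w_i)$ of the other examples.

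The matrices $U_j^\top M$ and $U_j^\top\Omega U_j$ do not depend on $R$. Hence $R$ remains uniform given $(\mathcal C,h,y)$. By (8), the conditional law of $\mathcal O$ depends only on $\mathcal C$ and $h$. Write $q_h$ for its density; (8) defines $q_a$ for every $a\in\mathbb R^k$. Let $(h',y')$ be a conditionally independent copy of $(h,y)$ given $\mathcal C$, and put $\mathsf h=\|\sqrt{q_h}-\sqrt{q_{h'}}\|_2$.

**Lemma 12.** For either choice of $\mathcal C$,
$$\mathsf h^2\le C\|h-h'\|^2\Big(\delta_j+\frac1T+\frac{1+\|h\|^2+\|h'\|^2+\|U_j^\top x\|^2}d\Big).\tag{14}$$
If $f$ is a coordinate of $h$ or $y$, then
$$\mathbb E\big(\mathbb E[f\mid\mathcal C,\mathcal O]-\mathbb E[f\mid\mathcal C]\big)^2\le C(\Delta_j+1/T)+o(1).\tag{15}$$

*Proof.* Fix $\mathcal C$ and set the latent value to $a$. By (8), $\nabla_a\log q_a=\mathbb E[M_j^\top w'\mid\mathcal O]$.

Form an observation $\mathcal I$ from $\mathcal O$ by replacing $(P_jx,w)$ with $M_ja+A_jU_j^\top x+g'$. The pair $(w,w')$ is independent of $(R,\mathcal I)$, and $(\mathcal I,w,w')$ determines $\mathcal O$. By Jensen's inequality,
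$$\mathbb E\|\nabla_a\log q_a\|^2\le\mathbb E\big\|\mathbb E[M_j\mid\mathcal I]^\top w'\big\|^2=\mathbb E\big\|\mathbb E[M_j\mid\mathcal I]\big\|_F^2.$$

The $k$ columns of $M_j$ are bounded and rotate with $R$. By the first identity of Lemma 8, the right side is at most $Cd^{-2}\max_{v_0}\mathbb E\|Sv\|^2$, where $S$ is the score of $\mathcal I$. There are three contributions to $\mathbb E\|Sv\|^2$.

- The states contribute at most $d^2\delta_j$, by (12).
- The other examples contribute at most $Cnd$. Indeed, the law of $(h_i,y_i,U_j^\top x_i,w_i)$ does not depend on $R$. Given this tuple, Lemma 9 applies to $P_jx_i-w_i$. Its conditional mean $u_i$ satisfies $\mathbb E(u_i^\top v)^2\le\mathbb E(x_i^\top v)^2\le C$ and $\mathbb E\|u_i\|^2\le Cd$.
- The chosen example contributes at most $Cd(1+\|a\|^2+\|U_j^\top x\|^2)$, by Lemma 9.

Integrating $\nabla_a\sqrt{q_a}$ along the segment from $h$ to $h'$ proves (14).

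For (15), let $e=\mathbb E[f\mid\mathcal C,\mathcal O]-\mathbb E[f\mid\mathcal C]$, and let $f'$ be the corresponding coordinate of the copy. Then
$$\mathbb Ee^2=\tfrac12\,\mathbb E\Big[(f-f')\int e\,(q_h-q_{h'})\Big],\qquad \Big|\int e\,(q_h-q_{h'})\Big|\le\mathsf h\Big(2\int e^2(q_h+q_{h'})\Big)^{1/2}.$$
Cauchy–Schwarz gives $\mathbb Ee^2\le\mathbb E[(f-f')^2\mathsf h^2]$. Now insert (14) and condition on $(\mathcal G_j,\Theta_j)$. This fixes $\delta_j$, while $(h,y)$ and $(h',y')$ each have law $\mathcal P$. The last fraction in (14) contributes $o(1)$, because $U_j$ has a bounded number of columns. ∎

**Lemma 13.** $\ \mathbb E\eta_l\le\frac CT\big(\Delta_{l-1}+\frac1T\big)+o(1)$.

*Proof.* If $h=y$ is among the features, then $H\Pi=0$ and $\eta_l=0$.

Otherwise let $j=l-1$. For example $i$ of batch $l$, define $\mathcal C_i$ and $\mathcal O_i$ as above, with $y_i$ included in $\mathcal C_i$. Split each coordinate of $h_i$ into three parts: its cell mean, the approximation error in (7), and the corresponding coordinate $f_i$ of $h_i-\mathbb E[h_i\mid\mathcal C_i]$.

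The vector of cell means is a combination of feature vectors, so $\mu$ annihilates it. By (7), the approximation error contributes at most $Cdn/T+o(1)$ to $\mathbb E\|\mu H^\top\|_F^2$.

It remains to bound $\chi=\mathbb E f^\top Kf$, where $f=(f_i)_{i\le n}$ and $K=\mu^\top\mu$. By (10), the diagonal part satisfies
$$\chi_0:=\mathbb E\sum_iK_{ii}f_i^2\le\big(\mathbb E[\|K\|\operatorname{tr}K]\big)^{1/2}(Cn)^{1/2}\le C\sqrt{(dB+1)n}=o(d^2).$$

Put $a_i=\sum_{i'\ne i}K_{ii'}f_{i'}$. Since $Y=(X-W)\Pi$, equation (9) shows that $a_i$ is determined by $(\mathcal C_i,\mathcal O_i)$. Moreover,
$$\|a\|^2\le2\|K\|\Big(f^\top Kf+\sum_iK_{ii}f_i^2\Big).$$
Let $\epsilon$ denote the right side of (15). Then
$$\chi-\chi_0=\sum_i\mathbb E\big[a_i\,\mathbb E[f_i\mid\mathcal C_i,\mathcal O_i]\big]\le\sqrt{n\epsilon}\,\big(Cd(\chi+\chi_0)+o(1)\big)^{1/2}.$$
Hence $\chi\le Cnd\,\epsilon+o(d^2)$. Sum over the $k$ coordinates and divide by $d^2$. ∎

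### A.5 Proof of Theorem 6

Fix $r\le T$ and a unit vector $v\in\mathcal V_r$, and sum Lemma 10 over $l\le r$. The projections $Q_l-Q_{l-1}$ are mutually orthogonal, so their terms total at most $C/T$. Maximize over $v$, take expectations, and apply Lemmas 11 and 13:
$$\Delta_r\le\frac CT+\frac CT\sum_{l<r}\Delta_l+o(1).$$
Since $\Delta_0=0$ and $r\le T$, the discrete Gronwall inequality gives
$$\Delta_T\le C/T+o(1).\tag{16}$$

Now apply Lemma 12 with $j=T$, taking the test example as the chosen one and omitting $y$ from $\mathcal C$. The learner's prediction is a function of $(\mathcal C,\mathcal O)$. Given $\mathcal C$, the response has its true conditional law given $U_T^\top x$. The best risk achievable from $\mathcal C$ alone is therefore the expected infimum in the theorem.

For the squared loss, (15) and (16) show that observing $\mathcal O$ as well lowers this risk by at most $C/T+o(1)$.

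For a loss in $[0,1]$, replace $\mathcal O\sim q_h$ by a draw from $q_{h'}$. Total variation distance is at most $\mathsf h$. So by (14) and (16), the risk changes by at most $\mathbb E\mathsf h\le C/\sqrt T+o(1)$. The replacement is independent of $y$ given $\mathcal C$, so it cannot improve on the best prediction from $\mathcal C$. ∎
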